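# The Price of Contexts in α-Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that has to treat its items fairly can maximize the α-fair utility of their cumulative rewards. With adversarial contexts and rewards, this utility can be learned only up to an approximation factor. The best known factor, $c_\alpha=(1-\alpha)^{-(1-\alpha)}$, does not depend on the number of contexts $M$. In this paper, we determine how the optimal factor depends on $M$. For every fixed $\alpha\in(0,1)$, the smallest factor achievable for all numbers of arms is

$$c_\alpha\Big(1-\big(\alpha\,(2\pi^2(1-\alpha))^{1/3}+o(1)\big)M^{-2/3}\Big)\qquad(M\to\infty).$$

The lower bound holds with full information. The upper bound is attained with bandit feedback by an efficient policy that keeps one price per context. Its factor is strictly below $c_\alpha$ for every $M$. We also show that, on the scale of the rewards, the optimal loss is a factor $\Theta(\min\{M,1/(1-\alpha)\})$, uniformly in $\alpha$ and $M$.

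## 1 Introduction and related work

A contextual bandit policy that maximizes its total reward may starve most of the arms. One remedy is to maximize a sum of concave utilities of the arms' cumulative rewards. This couples the contexts, since the right allocation in one context depends on what the arms will later receive in the others. The policy must act without this knowledge, and it loses a constant fraction of the optimal utility. We ask how large that fraction has to be with $M$ contexts.

Learning with such global objectives goes back to Even-Dar et al. (2009). Si Salem et al. (2022) showed that vanishing α-fair regret is impossible in general allocation problems. Sinha et al. (2023) obtained the approximation factor $c_\alpha=(1-\alpha)^{-(1-\alpha)}$, with a lower bound that does not match it. Our starting point is the work of Chaudhary and Sinha (2023), who introduced the contextual problem with $N$ arms and $M$ contexts. For rewards bounded away from zero, their bandit policy has $c_\alpha$-approximate regret $\tilde O(MN^2T^{(1-\alpha)/2})$.

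The same constant is the optimal competitive ratio for allocating an unbounded number of divisible items under power utilities (Devanur and Jain, 2012; see also Huang et al., 2025, and Banerjee et al., 2026). The leading term $c_\alpha$ of our result should be credited to that line of work, from which we also take nested hard instances and dual fitting. For matching in $K$ batches, Feng and Niazadeh (2021) found the optimal ratio $1-(1-1/K)^K$, whose gap to the limit is of order $1/K$. A batch, however, arrives all at once. A context arrives in small pieces, interleaved with the other contexts, and its rewards change from piece to piece. Our upper bound shows that these extra freedoms do not help the adversary, up to and including the term of order $M^{-2/3}$.

**Our contributions:** Let $c^*(\alpha,M)$ be the optimal factor, defined in Section 2.1, and put

$$C_\alpha=\alpha\,\big(2\pi^2(1-\alpha)\big)^{1/3}.$$

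- We prove that $c^*(\alpha,M)=c_\alpha\big(1-(C_\alpha+o(1))M^{-2/3}\big)$, with both full-information and bandit feedback (Theorem 4.3).
- We give an efficient bandit policy attaining this factor. For every $M$, its factor is also at most $(1-\alpha+\alpha/M)^{-(1-\alpha)}$. Its regret is $\tilde O((N+N^\alpha M^{1-\alpha})T^{(1-\alpha)/2})$, even with zero rewards and an adaptive adversary (Theorem 3.2).
- We show that $c^*(\alpha,M)^{1/(1-\alpha)}$ is within an absolute constant factor of $\min\{M,1/(1-\alpha)\}$. This quantity is the amount by which the policy's rewards must be multiplied to match the benchmark.

All lemmas are proved in the Appendix.

## 2 The Lookahead setting

Fix $\alpha\in(0,1)$ and write $p=1-\alpha$ and $q=p/\alpha$. Thus $1+1/q=1/p$ and $1+q=1/\alpha$. Each round $t\in[T]$ of the learning problem proceeds as follows.

1. The adversary picks a context $c_t\in[M]$ and rewards $r(t)\in[0,1]^N$.
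2. The policy sees $c_t$ and pulls an arm $I_t$.
3. The policy observes $r(t)$ (**full information**) or only $r_{I_t}(t)$ (**bandit feedback**).

We first study an auxiliary **lookahead** setting. Here the policy sees both $c_t$ and $r(t)$, and then chooses a fractional allocation $x(t)\ge0$ with $\sum_i x_i(t)\le1$. Section 3 removes the lookahead without changing the approximation factor.

### 2.1 Utility function and the regret metric

The cumulative rewards start at $R_i(0)=1$. They increase by $x_i(t)r_i(t)$ in the lookahead setting, and by $\mathbf 1\{I_t=i\}r_i(t)$ in the learning problem. Let $\phi(R)=R^p/p$ and $G_i^j=\sum_{t:c_t=j}r_i(t)$. The $c$-approximate regret is

$$\mathrm{Regret}_T(c)=\mathbb E\Big[\max_{x_*\in(\Delta_N)^M}\sum_i\phi\Big(1+\sum_jx^j_{*,i}G_i^j\Big)-c\sum_i\phi(R_i(T))\Big].\tag{1}$$

For fixed $N$, the utilities are $O(T^p)$. We call $c$ *achievable* if, for every $N$, a policy that knows $T$ can guarantee $\mathrm{Regret}_T(c)\le o(T^p)$. The optimal factor $c^*(\alpha,M)$ is the infimum of the achievable factors.

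Our upper bounds use bandit feedback and allow an adaptive adversary. Our lower bounds grant full information and use an oblivious adversary. The results therefore hold under any of these conventions.

We will compare the quantities

$$W(t)=\sum_iR_i(t)^p,\qquad \mathrm{OPT}(G)=\max_{x_*\in(\Delta_N)^M}\sum_i\Big(\sum_jx^j_{*,i}G_i^j\Big)^p.$$

### 2.2 Algorithm design I: Pricing the contexts

The policy keeps a nondecreasing price $\lambda_j$ for each context. On a round of context $j$, it makes $\lambda_jR_i^\alpha$ grow by at least $r_i(t)$ for every arm $i$. It can do this by serving the arm or by raising the price, and it raises the price as little as possible.

> **Algorithm 1: ContextPrice (Lookahead Setting)**
>
> Initialize $R_i=1$ and $\lambda_j=0$ for all $i,j$. On receiving a context $j$ and rewards $r$:
>
> 1. For $\mu\ge\lambda_j$, put $\xi_i(\mu)=0$ if $r_i=0$, and otherwise put
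> $$\xi_i(\mu)=\frac1{r_i}\Big[\Big(\frac{\lambda_jR_i^\alpha+r_i}{\mu}\Big)^{1/\alpha}-R_i\Big]_+,\qquad \xi_i(0)=\infty.$$
> 2. Find the smallest $\mu\ge\lambda_j$ with $\sum_i\xi_i(\mu)\le1$.
> 3. Allocate $x=\xi(\mu)$. Set $R_i\leftarrow R_i+x_ir_i$ for all $i$, and $\lambda_j\leftarrow\mu$.

Step 2 is a monotone scalar root search, which we treat as exact. Each evaluation costs $O(N)$ operations. Let $w_i(t)=R_i(t)^p$, and define the *payment* of arm $i$ on round $t$ by

$$s_i(t)=p\,x_i(t)\big(\lambda_{c_t}(t)-\lambda_{c_t}(t-1)\big).$$

**Lemma 2.1.** *For every arm $i$ and context $j$,*

$$G_i^j\le\lambda_j(T)R_i(T)^\alpha-\sum_{t:c_t\ne j}\lambda_j(t)\big(R_i(t)^\alpha-R_i(t-1)^\alpha\big).\tag{2}$$

*If round $t$ moves the price of its context from $\lambda$ to $\lambda'$, then $\sum_is_i(t)=p(\lambda'-\lambda)$. Moreover, for every $i$ and every $u\ge0$,*

$$(1+u)\,s_i(t)\le w_i(t)-w_i(t-1)+\frac q2u^2\,\frac{\lambda'-\lambda}{\lambda'+\lambda}\,w_i(t),\tag{3}$$

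*where $0/0$ is read as $0$.*

Taking $u=0$ shows that an arm pays no more than it gains, which is enough for the factor $c_\alpha$. The improvement comes from $u>0$. Payments can be marked up at a cost that is only quadratic in the markup, however finely the context is split into rounds.

### 2.3 Algorithm design II: Bounding the benchmark by the prices

A potential argument gives a bound for every $M$.

**Lemma 2.2.** *Algorithm 1 satisfies $\mathrm{OPT}(G)\le(p+\alpha/M)^{-p}\,W(T)$.*

This improves on $c_\alpha$ by a term of order $1/M$. The true improvement is larger.

**Lemma 2.3.** *For every $0<C<C_\alpha$ there is $M_0=M_0(\alpha,C)$ such that, for all $M\ge M_0$, all $N,T$ and all inputs, Algorithm 1 satisfies*

$$\mathrm{OPT}(G)\le c_\alpha\big(1-CM^{-2/3}\big)W(T).$$

The idea of the proof is as follows. In hindsight, we weight the payments by a slowly increasing factor $e^f$. Saving $\varepsilon$ in the dual bound requires a markup $h(f)=\varepsilon+f^2/(2\alpha)$. By (3), marking up one whole context by $h$ advances $f$ by $qh^2/2$. The number of contexts we can afford is therefore

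$$\int_{-\infty}^{\infty}\frac{2\,df}{q\,h(f)^2}=\frac{\pi\sqrt{2\alpha}}{q\,\varepsilon^{3/2}}=\Big(\frac{C_\alpha}{p\varepsilon}\Big)^{3/2}.\tag{4}$$

The subtracted sum in (2) pays for the interleaving of contexts.

Let $\bar c_M$ be the smallest constant such that Algorithm 1 satisfies $\mathrm{OPT}(G)\le\bar c_MW(T)$ for all $N$, $T$ and inputs. The two lemmas give the main result of this section.

**Theorem 2.4.** *For every $M$, we have $\bar c_M\le(p+\alpha/M)^{-p}<c_\alpha$. As $M\to\infty$,*

$$\bar c_M\le c_\alpha\big(1-(C_\alpha-o(1))M^{-2/3}\big).$$

## 3 The Bandit feedback setting

The bandit policy runs Algorithm 1 on *simulated* rewards $\tilde r(t)$ of its own choosing. Let $\tilde R$ and $\tilde G$ be the cumulative quantities of this simulation. The policy aims to keep $R$ from falling far below $\tilde R$, and $\tilde G$ from falling far below $G$.

### 3.1 Algorithm design: Tracking a simulated run

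Tracking a simulated trajectory is the idea behind control with a guide (Krasovskii and Subbotin, 1988) and response-based approachability (Bernstein and Shimkin, 2015). We combine it with the implicit-exploration estimator of Kocák et al. (2014) and Neu (2015).

> **Algorithm 2: ContextPrice (Bandit Feedback Setting)**
>
> Put $\eta=\sqrt{\log(4MN)/(3T)}$ and $U_i=V_i^j=0$. On a round with context $j$:
>
> 1. Let $u_i=e^{\eta U_i}$, $v_i=e^{\eta V_i^j}$ and $\kappa_i=v_i/u_i$.
> 2. In decreasing order of $u_i$, let $x_i$ be the smaller of $\kappa_i$ and the probability mass still unassigned. If $\sum_ix_i=1$, let $\vartheta$ be the value $u_i$ of the last arm with $x_i>0$. Otherwise let $\vartheta=0$.
> 3. Feed context $j$ and rewards $\tilde r_i=\min\{1,\vartheta/u_i\}$ to Algorithm 1, and receive $\tilde x$.
> 4. With probability $x_i$, pull arm $i$ and set $X=e_i$. With the remaining probability, pull any arm and set $X=0$.
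> 5. For all $i$, put $\hat\ell_i=(1-r_i)X_i/(\kappa_i+\eta)$ and update
> $$U_i\leftarrow U_i+\tilde x_i\tilde r_i-X_ir_i,\qquad V_i^j\leftarrow V_i^j+1-\hat\ell_i-\tilde r_i.$$

**Lemma 3.1.** *Let $T\ge\log(4MN)$. There is a random variable $\mathcal D\ge0$ with $\mathbb E\mathcal D\le\sqrt{12T\log(4MN)}$ such that, for all $i,j$,*

$$\tilde R_i(T)\le R_i(T)+\mathcal D,\qquad G_i^j\le\tilde G_i^j+2\mathcal D.$$

For any benchmark $x_*$, we now have

$$\begin{aligned}\sum_i\Big(1+\sum_jx^j_{*,i}G_i^j\Big)^p&\overset{(a)}{\le}N+\mathrm{OPT}(\tilde G)+N^\alpha(2M\mathcal D)^p\\&\overset{(b)}{\le}N+\bar c_M\big(W(T)+N\mathcal D^p\big)+N^\alpha(2M\mathcal D)^p.\end{aligned}$$

Both steps use Lemma 3.1 and the subadditivity of $R^p$. In (a) we also use concavity and $\sum_{i,j}x^j_{*,i}=M$. In (b) we apply the definition of $\bar c_M$ to the simulation. Taking expectations, and using Jensen's inequality and $\bar c_M<2$, proves the following.

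**Theorem 3.2.** *For $T\ge\log(4MN)$ and any adaptive adversary, Algorithm 2 satisfies*

$$\mathrm{Regret}_T(\bar c_M)\le\frac1p\Big[N+2\big(N+N^\alpha M^p\big)\big(12T\log(4MN)\big)^{p/2}\Big].$$

**Remarks:** If all rewards are at least $\delta>0$, as Chaudhary and Sinha assume, then $W(T)\ge(\delta T)^p$. Since $\bar c_M<c_\alpha$, the $c_\alpha$-approximate regret of Algorithm 2 then tends to $-\infty$ at rate $T^{1-\alpha}$.

At $M=1$, the bound of Theorem 2.4 equals one. This is consistent with the impossibility theorem of Sinha et al. (2023), which is stated for a more general allocation model.

## 4 Lower bounds

The hard instances present the contexts one after another, and reward a shrinking random set of arms. Define

$$\gamma_M=\sup\frac{\sum_{k=1}^M(n_k-n_{k+1})^\alpha\,\big(n_k(y_k-y_{k-1})\big)^p}{\sum_{k=1}^M(n_k-n_{k+1})\,y_k^p},\tag{5}$$

where the supremum is over real numbers $n_1>\dots>n_M>n_{M+1}=0$ and $0=y_0<y_1<\dots<y_M$.

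**Lemma 4.1.** *For every $0<c<\gamma_M$ there is an $N$ such that every full-information policy has $\mathrm{Regret}_T(c)=\Omega(T^p)$ against some oblivious adversary. This remains true for rewards in $[\delta,1]$ if $\delta=\delta(\alpha,M,c)>0$ is small enough.*

**Lemma 4.2.** *The following bounds hold.*

1. *$\gamma_2>1$.*
2. *$\gamma_m^{1/p}\ge m/150$ for every integer $1\le m\le1/p$.*
3. *$\gamma_M\ge c_\alpha\big(1-(C_\alpha+o(1))M^{-2/3}\big)$ as $M\to\infty$.*

An adversary need not use all the contexts, so $\gamma_m\le c^*(\alpha,M)\le\bar c_M$ for every $m\le M$. We apply this with $m=M$, $m=2$ and $m=\min\{M,\lfloor1/p\rfloor\}$. Together with Theorem 2.4, this proves our main theorem.

**Theorem 4.3.** *For every fixed $\alpha\in(0,1)$, with either full-information or bandit feedback,*

$$\lim_{M\to\infty}M^{2/3}\Big(1-\frac{c^*(\alpha,M)}{c_\alpha}\Big)=\alpha\,\big(2\pi^2(1-\alpha)\big)^{1/3}.$$

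*For every $\alpha\in(0,1)$ and $M\ge1$,*

$$\frac1{300}\min\Big\{M,\frac1{1-\alpha}\Big\}\le c^*(\alpha,M)^{1/(1-\alpha)}\le\frac1{1-\alpha+\alpha/M}\le\min\Big\{M,\frac1{1-\alpha}\Big\}.$$

*Moreover, $1<c^*(\alpha,M)<c_\alpha$ whenever $M\ge2$.*

## 5 Conclusion and Future Work

We found the optimal approximation factor for α-fair contextual bandits up to $o(M^{-2/3})$, and gave an efficient bandit policy that attains it. We have not determined the exact value at a fixed $M\ge2$. For example, at $\alpha=1/2$ and $M=2$, our bounds are $\sqrt{9/8}\le c^*\le\sqrt{4/3}$. We conjecture that $c^*(\alpha,M)=\gamma_M$. Our lower bound also lets the number of arms grow with $M$, and we have not studied the joint dependence on $M$, $N$ and $\delta$.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

Consider one round, and use primes for the updated values. By the definition of $\xi_i$,

$$r_i\le\lambda'(R_i')^\alpha-\lambda R_i^\alpha,\qquad\text{with equality if }x_i>0.\tag{6}$$

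The increments of $\lambda_jR_i^\alpha$ over all rounds sum to $\lambda_j(T)R_i(T)^\alpha$. Applying (6) on the rounds of context $j$ gives (2).

The functions $\xi_i$ are continuous for $\mu>0$. Hence $\sum_ix_i=1$ whenever $\lambda'>\lambda$, and so $\sum_is_i=p(\lambda'-\lambda)$.

Inequality (3) is immediate if $s_i=0$. Suppose then that $\lambda'>\lambda$ and $x_i>0$. For $\mu\in(\lambda,\lambda']$, the function

$$R\mapsto\mu R^\alpha-\lambda R_i^\alpha-(R-R_i)/x_i$$

is strictly concave, is positive at $R_i$, and tends to $-\infty$. It therefore has a unique root $\hat R_i(\mu)>R_i$, at which its derivative is negative. By (6), $\hat R_i(\lambda')=R_i'$. Put $\hat w_i=\hat R_i^{\,p}$. Implicit differentiation gives

$$\frac{d\hat w_i}{d\mu}=\frac{p\,x_i}{1-\alpha\mu x_i/\hat w_i},\qquad\alpha\mu x_i<\hat w_i.\tag{7}$$

This derivative is at least $px_i+p\alpha\mu x_i^2/w_i'$. Integrating over $(\lambda,\lambda']$, we obtain

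$$w_i'-w_i\ge s_i+Ks_i^2,\qquad K=\frac1{2qw_i'}\cdot\frac{\lambda'+\lambda}{\lambda'-\lambda}.$$

Now (3) follows from $us_i\le Ks_i^2+u^2/(4K)$. ∎

### 6.2 Proof of Lemma 2.2

Interpolate each round with a price increase as in Section 6.1, keeping $\hat w_i=w_i$ when $x_i=0$. Along the interpolation, write $W=\sum_i\hat w_i$. Summing the inequality in (7) gives $\alpha\mu<W$. Furthermore,

$$\frac{dW}{d\mu}\overset{(a)}{\ge}\frac p{1-\alpha\mu\sum_ix_i^2/\hat w_i}\overset{(b)}{\ge}\frac p{1-\alpha\mu/W},$$

where (a) is Jensen's inequality with weights $x_i$, and (b) is the Cauchy–Schwarz inequality.

All other increases of $W$ occur at fixed prices. We may thus regard the prices as continuous, piecewise smooth functions of $W\in[N,W(T)]$. Put $z_j=1-\alpha\lambda_j/W\in(0,1]$. At most one price moves at a time, and it satisfies $d\lambda_j/dW\le z_j/p$.

Let $\bar z$ be the geometric mean of $z_1,\dots,z_M$. Then

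$$W\frac d{dW}\sum_j\log z_j\ge\sum_j\frac{1-z_j}{z_j}-\frac1q\ge\frac M{\bar z}-M-\frac1q.$$

The right side is positive when $\bar z<M/(M+1/q)$. Since initially $\bar z=1$, it never falls below this value. Neither does the arithmetic mean of the $z_j$, which gives

$$\sum_j\lambda_j(T)\le\frac{W(T)}{p+\alpha/M}.$$

By (2), $G_i^j\le\lambda_j(T)R_i(T)^\alpha$. Hölder's inequality then yields $\mathrm{OPT}(G)\le\big(\sum_j\lambda_j(T)\big)^pW(T)^\alpha$, and the claim follows. ∎

### 6.3 Proof of Lemma 2.3

Fix $a$ with $C<pa<C_\alpha$. By the integral identity (4), we can fix $L$ so that

$$I:=\int_{-L}^L\frac{2\,du}{q\,(a+u^2/(2\alpha))^2}>1.$$

Put

$$\varepsilon=aM^{-2/3},\qquad\zeta=LM^{-1/3},\qquad h(f)=\varepsilon+\frac{f^2}{2\alpha}.$$

Thus $h(f)=\Theta(\zeta^2)$ for $|f|\le\zeta$. Throughout, $M$ is large, and all asymptotic estimates depend only on $\alpha,a,L$.

A context with $\lambda_j(T)=0$ has only zero rewards, and we delete its rounds. For the other contexts, let $\sigma_j(t)=\lambda_j(t)/\lambda_j(T)$. For a round $t$ with context $j$, put

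$$d_t=\sigma_j(t)-\sigma_j(t-1),\qquad m_t=\sigma_j(t)+\sigma_j(t-1).$$

The price ratio in (3) is $d_t/m_t$. For every context $j$, telescoping gives

$$\sum_{t:c_t=j}d_t=\sum_{t:c_t=j}m_td_t=1.\tag{8}$$

**Step 1: Weights for the rounds.** Let $P(f,m)=e^f(1+h(f)m)$, and define

$$f_0=-\zeta,\qquad f_t=f_{t-1}+\frac q2h(f_{t-1})^2m_td_t,\qquad b_t=P(f_{t-1},m_t).$$

We claim that $f_T\le\zeta$. A step starting in $[-\zeta,\zeta]$ has length $O(\zeta^4)$, so $h$ changes along it by a factor $1+O(\zeta^3)$. If the sequence ever exceeded $\zeta$, then summing up to the first crossing and using (8) would give

$$IM=\int_{-\zeta}^\zeta\frac{2\,df}{q\,h(f)^2}\le(1+O(\zeta^3))\sum_tm_td_t\le(1+O(\zeta^3))M.$$

This contradicts $I>1$.

On $[-\zeta,\zeta]\times[0,2]$, the function $P$ equals $1+O(\zeta)$ and is increasing in both arguments. Applying (3) with $u=h(f_{t-1})m_t$, and then $1+z\le e^z$, gives

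$$b_ts_i(t)\le e^{f_t}w_i(t)-e^{f_{t-1}}w_i(t-1).\tag{9}$$

**Step 2: Reduction to one arm and one context.** Put $B_j=\sum_{t:c_t=j}b_td_t=1+O(\zeta)$. The weighted AM–GM inequality gives $(yz)^p\le p^\alpha(py+z^q/q)$ for $y,z\ge0$. For each arm $i$, apply it with

$$y=\sum_jx^j_{*,i}B_j\lambda_j(T),\qquad z=\max_j\frac{G_i^j}{B_j\lambda_j(T)}.$$

By Lemma 2.1, $p\sum_jB_j\lambda_j(T)=\sum_{i,t}b_ts_i(t)$. Summing over the arms therefore yields

$$\mathrm{OPT}(G)\le p^\alpha\sum_i\max_j\Big[\sum_tb_ts_i(t)+\frac1q\Big(\frac{G_i^j}{B_j\lambda_j(T)}\Big)^q\Big].\tag{10}$$

Fix $i$ and $j$, and abbreviate

$$w_t=\frac{w_i(t)}{w_i(T)},\qquad s_t=\frac{s_i(t)}{w_i(T)},\qquad\sigma_t=\sigma_j(t),\qquad B=B_j.$$

Call a round *own* if $c_t=j$, and *foreign* otherwise. By (2), the bracket in (10) is at most $w_i(T)\,\Xi$, where

$$\Xi=\sum_tb_ts_t+\frac{B^{-q}}q(1-D)^q,\qquad D=\sum_{t\text{ foreign}}\sigma_t\big(w_t^{1/q}-w_{t-1}^{1/q}\big)\in[0,1].$$

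It suffices to prove

$$\Xi\le\frac1p-\varepsilon+o(\zeta^2).\tag{11}$$

Indeed, $p^\alpha/p=c_\alpha$, so (10) then gives $\mathrm{OPT}(G)\le c_\alpha(1-p\varepsilon+o(\varepsilon))W(T)$. Since $pa>C$, the lemma follows.

Let $\tau=\zeta^{3/2}$, and let $t_0$ be the first round with $\sigma_{t_0}\ge\tau$. Call the rounds $t\ge t_0$ *late*. Let $\Delta_{\rm o}$ and $\Delta_{\rm f}$ be the total increases of $w$ on late own and late foreign rounds, respectively. Then

$$w_{t_0-1}+\Delta_{\rm o}+\Delta_{\rm f}=1.$$

**Step 3: The case $\Delta_{\rm o}\ge\zeta^{1/3}$.** The ratio $d_t/m_t$ is at most $1$ on round $t_0$. On each later own round it is at most $\log(\sigma_t/\sigma_{t-1})$. Its sum over the late own rounds is therefore at most $1+\log(1/\tau)$.

Apply (3) with $u=\zeta^{1/2}$ on these rounds, and with $u=0$ on all others. This gives

$$\sum_ts_t\le1-\tfrac12\zeta^{1/2}\Delta_{\rm o}+O(\zeta\log(1/\zeta)).$$

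Since $b_t$ and $B$ are $1+O(\zeta)$, we get $\Xi\le1/p-\frac12\zeta^{5/6}+O(\zeta\log(1/\zeta))$. This implies (11). From now on, assume $\Delta_{\rm o}<\zeta^{1/3}$.

**Step 4: Bounding the weighted payments.** For every $0\le t\le T$,

$$B\ge P(f_t,1)-O(\zeta\sigma_t).\tag{12}$$

To see this, note that an own round $t'>t$ has $b_{t'}\ge P(f_t,m_{t'})$. The own rounds $t'\le t$ satisfy the same bound up to $O(\zeta)$, and their weights $d_{t'}$ sum to $\sigma_t$. Now average, using (8).

Write $f=f_{t_0-1}$ and $F=e^f$. Since $\sigma_{t_0-1}<\tau$, inequality (12) gives

$$B\ge F(1+h(f))-O(\zeta^{5/2}).\tag{13}$$

In particular, $B-F$ is positive, and it lies between $\Omega(\zeta^2)$ and $O(\zeta)$. We now treat three groups of rounds.

*Rounds before $t_0$.* By (9), they contribute at most $Fw_{t_0-1}$ to $\sum_tb_ts_t$.

*Late foreign rounds.* By (12) and $\sigma_t\ge\tau$,

$$b_t\le P(f_{t-1},1)+O(\zeta^2)\le B+O(\zeta\sigma_t+\zeta^2)\le B+O(\zeta^{1/2})\sigma_t.$$

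Since $s_t\le w_t-w_{t-1}$, these rounds contribute at most $B\Delta_{\rm f}+O(\zeta^{1/2})H$, where

$$H=\sum_{t\text{ late foreign}}\sigma_t(w_t-w_{t-1})\ge\tau\Delta_{\rm f}.$$

*Late own rounds.* Along the own rounds, $b_t$ is nondecreasing and varies by $O(\zeta)$. Hence $B\ge b_t-O(\zeta\sigma_{t-1})$, and so $u_t:=(b_t/B-1)_+=O(\zeta m_t)$. Also,

$$B\sum_{t\text{ own}}u_td_t\overset{(a)}{=}\sum_{t\text{ own}}(B-b_t)_+d_t\overset{(b)}{\le}B-F+O(\zeta\tau)=O(B-F).$$

Here (a) holds because $B$ is the weighted mean of the $b_t$. In (b) we use $b_t\ge F$ on late rounds and $\sigma_{t_0-1}<\tau$. Inequality (3) with $u=u_t$ now gives

$$b_ts_t\le B(1+u_t)s_t\le B(w_t-w_{t-1})+O(\zeta)u_td_t.$$

These rounds therefore contribute at most $B\Delta_{\rm o}+O(\zeta)(B-F)$.

Adding the three contributions, we obtain

$$\sum_tb_ts_t\le B-(B-F)\big(w_{t_0-1}-O(\zeta)\big)+O(\zeta^{1/2})H.\tag{14}$$

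**Step 5: Paying for the interleaving.** We show that $D=\Omega(H)$. For a late $t$, let $J_t$ be the union of the intervals $(w_{t'-1},w_{t'}]$ over the foreign rounds $t'\ge t$. This set is $(w_{t-1},1]$ with a set of measure at most $\Delta_{\rm o}\le1/4$ removed.

If $w_{t-1}\ge1/2$, then $J_t\subset[1/2,1]$. Otherwise $|J_t\cap[1/2,1]|\ge1/4\ge|J_t|/4$. The derivative of $w^{1/q}$ is bounded away from zero on $[1/2,1]$, so in both cases

$$\int_{J_t}d(w^{1/q})=\Omega(|J_t|).$$

Add these bounds, with weight $\sigma_{t_0}$ for $t=t_0$ and weight $\sigma_t-\sigma_{t-1}$ for $t>t_0$. The left sides sum to at most $D$, and the weighted measures $|J_t|$ sum to $H$. Thus $D=\Omega(H)$.

**Step 6: Conclusion.** We have $(1-D)^q\le1-\min\{q,1\}D$. By Step 5, the resulting saving in $\Xi$ absorbs the last term of (14). Hence

$$\Xi\le B+\frac{B^{-q}}q-(B-F)\big(w_{t_0-1}-O(\zeta)\big)-\Omega(\tau\Delta_{\rm f}).$$

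Note that $B+B^{-q}/q=1/p+O(\zeta^2)$. If $\Delta_{\rm f}\ge\zeta^{1/3}$, it follows that $\Xi\le1/p+O(\zeta^2)-\Omega(\zeta^{11/6})$, which implies (11).

Otherwise $w_{t_0-1}\ge1-2\zeta^{1/3}$, and so

$$\Xi\le F+\frac{B^{-q}}q+3\zeta^{1/3}(B-F).$$

The right side is decreasing in $B$ near $1$. Substituting the lower bound (13) gives

$$\Xi\le e^f+\frac{e^{-qf}}q-h(f)+o(\zeta^2)=\frac1p+\frac{f^2}{2\alpha}-h(f)+o(\zeta^2).$$

By the definition of $h$, this is (11). ∎

### 6.4 Proof of Lemma 3.1

Fix a round, and condition on the past, the context and the reward vector. Step 2 of Algorithm 2 ensures that $0\le x_i\le\kappa_i$ and $\vartheta(1-\sum_ix_i)=0$. It also gives $x_i=\kappa_i$ when $u_i>\vartheta$, and $x_i=0$ when $u_i<\vartheta$. Therefore

$$\sum_iu_i\tilde x_i\tilde r_i+\sum_iv_i(1-\tilde r_i)\le\vartheta+\sum_i\kappa_i(u_i-\vartheta)_+=\sum_iu_ix_i.$$

Let $\Delta U_i$ and $\Delta V_i$ be the increments in Step 5. Using the last display and $v_i=\kappa_iu_i$, we get

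$$\mathbb E\sum_i(u_i\Delta U_i+v_i\Delta V_i)\le\sum_iu_ix_i(1-r_i)\frac\eta{\kappa_i+\eta}\le\eta\sum_iu_i.$$

For the second moments, $(\Delta U_i)^2\le1$ and

$$v_i\,\mathbb E(\Delta V_i)^2\le v_i(1+x_i/\kappa_i^2)\le v_i+u_i.$$

All the increments are at most $1$, and $\eta\le1$. Since $e^z\le1+z+z^2$ for $z\le1$, the potential

$$\Phi=\sum_ie^{\eta U_i}+\sum_{i,j}e^{\eta V_i^j}$$

grows in expectation by a factor of at most $1+3\eta^2$ per round. At time $T$ we thus have $\mathbb E\Phi\le N(M+1)e^{3\eta^2T}$.

Next, put $\ell_i=1-r_i$. The inequality $z/(1+z)\le\log(1+z)$ gives $e^{\eta\hat\ell_i}\le1+\eta\ell_iX_i/\kappa_i$. Hence the conditional expectation of $e^{\eta(\hat\ell_i-\ell_i)}$ is at most $1$. It follows that

$$Z_i^j=\sum_{t:c_t=j}\big(\hat\ell_i(t)-\ell_i(t)\big)$$

satisfies $\mathbb Ee^{\eta Z_i^j}\le1$.

Let $\mathcal D$ be the maximum of $0$ and of all the final values $U_i$, $V_i^j$ and $Z_i^j$. Then $\mathbb Ee^{\eta\mathcal D}\le4MNe^{3\eta^2T}$, and Jensen's inequality gives the stated bound on $\mathbb E\mathcal D$. Finally, $\tilde R_i(T)-R_i(T)\le U_i$ and $G_i^j-\tilde G_i^j=V_i^j+Z_i^j$. ∎

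### 6.5 Proof of Lemma 4.1

Choose parameters for which the ratio in (5) exceeds $c$. By continuity and homogeneity, we may take the $n_k$ to be integers. Let $N=n_1$, and order the arms uniformly at random. Put

$$S=\sum_kn_k(y_k-y_{k-1}),\qquad T_k=\big\lfloor Tn_k(y_k-y_{k-1})/S\big\rfloor.$$

For $k=1,\dots,M$ in turn, present context $k$ for $T_k$ rounds. Give reward $1$ to the first $n_k$ arms and $0$ to the others. Any remaining rounds have zero rewards.

Given everything the policy has seen through block $k$, the order among the first $n_k$ arms is still uniform. Each of these positions therefore receives at most $T_k/n_k$ in expectation during that block. A position in $(n_{k+1},n_k]$ thus has expected cumulative reward at most $1+Ty_k/S$. By Jensen's inequality,

$$\mathbb EW(T)\le N+(T/S)^p\sum_k(n_k-n_{k+1})y_k^p.$$

The benchmark can spread context $k$ uniformly over the positions in $(n_{k+1},n_k]$. This gives

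$$\mathrm{OPT}(G)\ge\sum_k(n_k-n_{k+1})^\alpha T_k^p.$$

Hence the $c$-regret is $\Omega(T^p)$ on average over the orders, and so for some fixed order.

Replacing the zero rewards by $\delta$ does not decrease the benchmark, and it adds at most $N(\delta T)^p$ to the bound on $\mathbb EW(T)$. This proves the second claim. ∎

### 6.6 Proof of Lemma 4.2

**Part 1.** Take $(n_1,n_2)=(2,1)$ and $(y_1,y_2)=(1,y)$. The ratio in (5) is $(2^p+(y-1)^p)/(1+y^p)$, which exceeds $1$ for large $y$. For $p=1/2$ and $y=9$, it equals $\sqrt{9/8}$.

**Part 2.** Take $n_k=m+1-k$ and $y_k=n_k^{-1/(2p)}$. Since $pm\le1$, we have $y_{k-1}/y_k\le e^{-1/2}$. Thus

$$\gamma_m^{1/p}\ge(1-e^{-1/2})\left(\frac{\sum_{n\le m}n^{-1/2}\,n^p}{\sum_{n\le m}n^{-1/2}}\right)^{1/p}.$$

The weighted power mean on the right is at least the corresponding geometric mean. The latter is at least $me^{-4}$, because

$$\sum_{n\le m}n^{-1/2}\ge\sqrt m,\qquad\sum_{n\le m}n^{-1/2}\log\frac mn\le\int_0^mx^{-1/2}\log\frac mx\,dx=4\sqrt m.$$

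Finally, $(1-e^{-1/2})e^{-4}>1/150$.

**Part 3.** We first change variables in (5). Suppose we are given $A_0=A_M=0$, positive $A_1,\dots,A_{M-1}$, and positive $g_1,\dots,g_M$, such that

$$A_k<\omega_k:=A_{k-1}+g_k.$$

Define

$$n_1=1,\qquad n_{k+1}=n_kA_k/\omega_k,\qquad y_k=(\omega_k/n_k)^{1/p}.$$

Then $n_ky_{k-1}^p=A_{k-1}<\omega_k$, so these parameters are admissible. Put $z_k=(A_k-A_{k-1})/g_k$ and $e_k=g_k/\omega_k$. Direct substitution shows that the ratio in (5) equals

$$c_\alpha\,\frac{\sum_kg_k(1-z_k)^\alpha\chi(e_k)^p}{\sum_kg_k},\qquad\chi(e)=\frac{p\big(1-(1-e)^{1/p}\big)}e.\tag{15}$$

Uniformly for $|z|\le1/2$ and $0<e\le1$,

$$(1-z)^\alpha\chi(e)^p=1-\alpha z-\frac{\alpha p}2z^2-\frac\alpha2e+O(|z|^3+|z|e+e^2).\tag{16}$$

Define $\theta:[0,1]\to[0,\pi]$ by $\pi s=\theta(s)-\sin\theta(s)\cos\theta(s)$. Then

$$ds=\frac2\pi\sin^2\theta\,d\theta,\qquad\sin\theta(s)=\Theta\big(\min\{s,1-s\}^{1/3}\big),\qquad\frac d{ds}\sin^4\theta=2\pi\sin\theta\cos\theta.$$

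With $\beta=(2\pi^2p)^{-1/3}$ and $\theta_k=\theta((k-\frac12)/M)$, choose

$$A_k=\beta M^{-1/3}\sin^4\theta(k/M),\qquad g_k=\frac{\sin^2\theta_k}M+2|A_k-A_{k-1}|.$$

Then $|z_k|\le1/2$, which also ensures $A_k<\omega_k$. Writing $\bar k=\min\{k,M+1-k\}$, we have

$$g_k=\Theta(\bar k^{2/3}M^{-5/3}),\qquad|A_k-A_{k-1}|=O(\bar k^{1/3}M^{-5/3}),\qquad\omega_k=\Omega(\bar k^{4/3}M^{-5/3}).$$

Consequently $z_k=O(\bar k^{-1/3})$ and $e_k=O(\bar k^{-2/3})$. The remainders in (16) therefore contribute $O(\sum_kg_k/\bar k)=O(1/M)$ to the numerator of (15). The terms linear in $z_k$ cancel, because $\sum_kg_kz_k=A_M-A_0=0$.

The same estimates show that $Mg_k$, $M^{5/3}g_kz_k^2$ and $M^{5/3}g_ke_k$ are uniformly bounded. When $k/M$ stays in a compact subset of $(0,1)$, they equal

$$\sin^2\theta_k,\qquad4\pi^2\beta^2\cos^2\theta_k,\qquad1/\beta,$$

respectively, up to $o(1)$. Since $\int_0^1\sin^2\theta\,ds=3/4$, bounded convergence gives

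$$\sum_kg_k\to\frac34,\qquad M^{2/3}\sum_kg_kz_k^2\to\pi^2\beta^2,\qquad M^{2/3}\sum_kg_ke_k\to\frac1\beta.$$

Thus (15) equals $c_\alpha\big(1-(C'+o(1))M^{-2/3}\big)$, where

$$C'=\frac43\cdot\frac\alpha2\Big(p\pi^2\beta^2+\frac1\beta\Big)=\frac\alpha\beta=C_\alpha.$$

This completes the proof. ∎
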